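# Convergence Bounds for GMRES with Deflated Restarting and the Restarted Harmonic Arnoldi Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** GMRES with deflated restarting keeps $k$ harmonic Ritz vectors at each restart and adds $p$ new Krylov vectors. It is designed to find the small eigenvalues of a matrix and remove their effect on convergence. We give conditions under which it does so, in exact arithmetic, for every right-hand side. Let the $\varepsilon$-pseudospectrum of a nonsingular matrix $A$ lie in the union of a disk about the origin, containing $m$ eigenvalues, and a disjoint compact set that does not surround the disk. If the origin is not interior to the numerical range of $A$, then it suffices to take $k-m$ and $p$ of order $\log(2\|A\|/\varepsilon)$, with constants determined by the two sets. The residual, and the gap to the reachable invariant subspace of the small eigenvalues, then converge linearly. Neither the storage nor the rate deteriorates as those eigenvalues approach zero. For $p$ of order $m+\log(2\|A\|/\varepsilon)$, the rates come within any prescribed margin of the potential-theoretic rates for iterations without restarts.

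For matrices with arbitrary numerical range, the same conclusions hold with one more term in the storage requirement: $m$ times the logarithm of a scaled inner numerical radius of $A^{-1}$. An example shows that this term has the correct order. The proofs rest on a near-optimality property of the GMRES polynomial with respect to Mahler measure.

**Key words.** GMRES, deflated restarting, harmonic Ritz values, polynomial filters, containment gap, pseudospectra

**AMS subject classification.** 15A60, 30E10, 65F10, 65F15

## 1. Introduction.

A preconditioner often clusters most of the spectrum of a matrix while leaving a few eigenvalues near the origin. Full GMRES pays for these eigenvalues once: after a plateau, it converges at a rate set by the rest of the spectrum [4, 5, 6]. A restarted iteration meets them again in every cycle, and may never leave the plateau. Morgan's remedy is to carry approximate eigenvectors across each restart [13, 14, 15]. The resulting method, GMRES-DR, is also the basis of the recycling method GCRO-DR [18], and the same subspaces are used to compute eigenvalues near a target in the restarted harmonic Arnoldi method [16].

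There is a good understanding of what follows once accurate approximate eigenvectors are available. Morgan [13], Saad [20], Simoncini and Szyld [21], and Parks et al. [18] bound residuals in terms of the distance between a given subspace and an invariant one. Spillane and Szyld [23] analyze a deflation space computed in advance. These results do not show that the restarted iteration acquires such a subspace. When $A+A^*$ is positive definite, the estimate of [9] guarantees convergence, but at a rate that degenerates with the smallest eigenvalue. Some hypothesis is needed, since the spectrum alone determines neither the residuals [11] nor the harmonic Ritz values [7]. Harmonic extraction is also known to be delicate when the target is very close to an eigenvalue [12], which is the situation deflation is meant for.

Our starting point is the analysis of polynomial restarting by Beattie, Embree, and Sorensen [2], which builds on [1]. They measure the gap between a restarted Krylov subspace and the invariant subspace it can reach, and show that suitable filters recover the rate predicted without restarts. Their filters are built from a set known to contain the unwanted spectrum. They ask for a non-Hermitian theory covering filters whose roots are supplied by the iteration, as with the exact shifts of [22]. Embree [10] later showed that exact shifts can fail. GMRES-DR is a polynomial restart method of this adaptive kind, with harmonic Ritz values as its shifts, and these are the shifts we analyze.

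Suppose that $m$ eigenvalues $\lambda_1,\dots,\lambda_m$ lie inside the circle $|z|=a$, that the $\varepsilon$-pseudospectrum avoids an annulus about this circle, and that its outer part lies in a set $\Omega_b$ with connected complement. Let $\rho<1$ be the asymptotic convergence factor of $\Omega_b$ at the origin. For any $\eta>0$, and for $k$ and $p$ sufficiently large, Theorem 3.7 bounds the residual after $j$ cycles, or $k+jp$ matrix-vector products, by

$$\frac{\|r_j\|}{\|b\|}\le\Big(\prod_{i=1}^m\frac{a}{|\lambda_i|}\Big)\,(e^{\eta}\rho)^{jp}.$$

This has the form of the classical bound for full GMRES: the small eigenvalues are paid for only once. If the origin is not interior to the numerical range of $A$, the required $k$ and $p$ depend only on $m$, $\eta$, $\|A\|/\varepsilon$, and the geometry. They are independent of the order of $A$, of $b$, and of $\|A^{-1}\|$. This class contains all nonsingular matrices with $A+A^*$ positive semidefinite, as well as Hermitian indefinite matrices. For other matrices one further quantity enters, and section 4 shows that it must. Corollary 3.8 removes the annulus hypothesis at the price of more storage.

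The argument normalizes a polynomial by its geometric mean on the circle $|z|=a$, its Mahler measure, in place of its value at the origin. A root near zero then costs no more than a root on the circle. We show that the GMRES polynomial, multiplied by $z$, is nearly optimal in this normalization, and that deflated restarting keeps the two normalizations from drifting apart. The function theory involved is classical. Bounds on stray zeros that are independent of the degree go back to Widom [25] for orthogonal polynomials; see [3] for complex Jacobi matrices. Nevanlinna [17] develops the use of Jensen's formula for resolvents.

Throughout, arithmetic is exact, norms are Euclidean, and $\mathcal P_d$ denotes the polynomials of degree at most $d$.

## 2. Deflated Restarting as a Polynomial Filter.

Let $A\in\mathbb C^{n\times n}$ be nonsingular, and let $b\ne0$ be the initial residual. Fix $k,p\ge1$, put $\ell=k+p$, and write $\mathcal K_\ell(A,v)=\operatorname{span}\{v,Av,\dots,A^{\ell-1}v\}$.

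Set $v_1=b$. Cycle $j$ works in $\mathcal V_j=\mathcal K_\ell(A,v_j)$ and forms the GMRES residual of $v_j$, characterized by

$$r_j=q_j(A)v_j\perp A\mathcal V_j,\qquad q_j\in\mathcal P_\ell,\quad q_j(0)=1.$$

If $r_j=0$, then $\mathcal V_j$ is invariant and the iteration stops. Otherwise $\dim\mathcal K_{\ell+1}(A,v_j)=\ell+1$, so $q_j$ is unique. Its roots are the finite *harmonic Ritz values*. Factor

$$q_j=\omega_j\phi_j,\qquad \omega_j(0)=\phi_j(0)=1,$$

where $\omega_j$ takes the $k$ roots of smallest modulus, with ties broken arbitrarily. If $\deg q_j<k$, it takes all of them. The next starting vector is

$$v_{j+1}=\phi_j(A)v_j. \tag{2.1}$$

It is known that this describes GMRES-DR [8, 14, 15]; we recall why. A root $\theta$ of $\omega_j$ has the harmonic Ritz vector $(\omega_j(z)/(z-\theta))(A)v_{j+1}$. When $\deg\omega_j=k$, these vectors, with generalized vectors for multiple roots, span $\mathcal K_k(A,v_{j+1})$. Since $r_j=\omega_j(A)v_{j+1}$, the search space of GMRES-DR is

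$$\mathcal K_k(A,v_{j+1})+\mathcal K_p(A,r_j)=\mathcal V_{j+1}.$$

Moreover $r_j-v_{j+1}\in A\mathcal V_{j+1}$, so minimizing $\|r_j-Ay\|$ over $y\in\mathcal V_{j+1}$ produces $r_{j+1}$. If $\deg q_j<k$, there are too few finite harmonic Ritz values to retain, and (2.1) repeats the same cycle forever. This cannot happen when the bounds below give convergence.

The $\mathcal V_j$ are also the subspaces of the restarted harmonic Arnoldi method with target zero. Any other target that is not an eigenvalue is handled by shifting $A$.

We write $\Phi_j=\phi_1\cdots\phi_j$ for the accumulated filter, and

$$Q_j=q_j\Phi_{j-1}=\omega_j\Phi_j,\qquad\text{so that}\qquad v_{j+1}=\Phi_j(A)b,\quad r_j=Q_j(A)b.$$

By convention $r_0=b$ and $Q_0=\omega_0=\Phi_0=1$.

### 2.1. Separation of the Good and Bad Eigenvalues.

Let $R(z)=(zI-A)^{-1}$. Until section 3.4 we assume that, for some $\tau>1$ and $0<\varepsilon\le a\le\|A\|$,

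$$\|R(z)\|\le1/\varepsilon\quad\text{on the annulus}\quad \mathcal A=\{a/\tau\le|z|\le\tau a\}. \tag{2.2}$$

Put $K=\|A\|/\varepsilon\ge1$. In the terminology of [2], the eigenvalues with $|\lambda|<a$ are *good*, being the ones we want the iteration to find, and the others are *bad*. Either kind may be defective. Denote the two spectral projections by $P_g$ and $P_b$.

All iterates lie in $\mathcal K(A,b)=\operatorname{span}\{b,Ab,\dots\}$. The good part of this space is the *maximal reachable invariant subspace* $\mathcal U_g=\mathcal K(A,P_gb)$. Let

$$m=\dim\mathcal U_g,\qquad \alpha(z)=(z-\lambda_1)\cdots(z-\lambda_m),$$

where $\alpha$ is the minimal polynomial of $A$ with respect to $P_gb$. For every $b$, the number $m$ is at most the total algebraic multiplicity of the good eigenvalues. When $m\ge1$, we measure eigenvector convergence by the *containment gap*

$$\delta_j=\max_{0\ne u\in\mathcal U_g}\frac{\operatorname{dist}(u,\mathcal V_j)}{\|u\|}.$$

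We also need the quantity

$$\nu=\max\Big\{0,\ \min_{|\xi|=1}\ \max_{\|w\|=1}\operatorname{Re}\big(\xi\,w^*A^{-1}w\big)\Big\}. \tag{2.3}$$

If the origin is interior to the numerical range of $A^{-1}$, then $\nu$ is the radius of the largest disk about the origin within that set. Otherwise $\nu=0$. Always $\nu\le\|A^{-1}\|$. For $w=Ay$ we have $w^*A^{-1}w=\overline{y^*Ay}$, so $\nu=0$ whenever the origin is not interior to the numerical range of $A$.

**Lemma 2.1.** *Let $v\in\mathcal K(A,b)$, let $e\perp\mathcal K_\ell(A,v)$, and put $g(z)=e^*R(z)v$. Then $\alpha g$ is analytic on $|z|\le\tau a$, and*

$$s(z)g(z)=e^*R(z)s(A)v\qquad\text{for all } s\in\mathcal P_\ell.$$

*Proof.* The function $R(z)P_bv$ has poles only at bad eigenvalues. Since $\alpha(A)P_gv=0$, the function $\alpha(z)R(z)P_gv=(\alpha(z)I-\alpha(A))R(z)P_gv$ is a polynomial in $z$. This proves the first claim. For the second, $(s(z)I-s(A))R(z)$ is a polynomial in $A$ of degree less than $\ell$, so it maps $v$ into $\mathcal K_\ell(A,v)$. □

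### 2.2. Geometric Means on the Separating Circle.

For a rational function $f\not\equiv0$ and $|\zeta|<a$, define

$$M_\zeta(f)=\exp\left(\frac1{2\pi}\int_0^{2\pi}\log|f(ae^{i\theta})|\,\frac{a^2-|\zeta|^2}{|ae^{i\theta}-\zeta|^2}\,d\theta\right).$$

Thus $M_0$ is the Mahler measure on $|z|=a$, and $M_0(z-\lambda)=\max\{a,|\lambda|\}$. The mean $M_\zeta$ is multiplicative, and lies between the minimum and maximum of $|f|$ on the circle. By the Poisson–Jensen formula, if $f$ is analytic on $|z|\le a$, then

$$|f(\zeta)|\le M_\zeta(f),\quad\text{with equality if $f$ has no zeros in } |z|\le a. \tag{2.4}$$

The following is a form of Harnack's inequality.

**Lemma 2.2.** *There is a constant $h\ge1$, depending only on $\tau$, such that every rational $f\not\equiv0$ with $|f|\le1$ on $\mathcal A$ satisfies*

$$M_0(f)\ge\Big(\max_{|z|=a}|f(z)|\Big)^h.$$

*Proof.* Scale so that $a=1$, and let $|f|$ attain its maximum over the unit circle at $z_1$. Let $G$ be the Green's function of the interior of $\mathcal A$. Then

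$$-\log|f(z)|=u(z)+\sum_w G(z,w),$$

where $w$ runs over the zeros of $f$ in the interior and $u$ is harmonic. The minimum principle gives $u\ge0$. By Harnack's inequality, the mean of $u$ over the unit circle is at most $h_1u(z_1)$, with $h_1=h_1(\tau)$.

The mean of $G(\cdot,w)$ over the unit circle is $\overline G(w)=\frac12\big(\log\tau-|\log|w||\big)$. For $|w|=1$ we have $G(z_1,w)\ge c_0$, where $c_0=c_0(\tau)>0$. Put $h_2=(\log\tau)/(2c_0)$. The function $h_2G(z_1,\cdot)-\overline G$ is nonnegative on the unit circle, zero on $\partial\mathcal A$, and harmonic and bounded below in the two annuli between them. It is therefore nonnegative throughout. Summing over the zeros gives $-\log M_0(f)\le-h\log|f(z_1)|$ with $h=\max\{1,h_1,h_2\}$. □

## 3. Convergence of Deflated Restart Methods.

The analysis turns on two questions.

> GMRES chooses the best polynomial with a given value at the origin. How good is its choice among polynomials with a given Mahler measure?

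> How many harmonic Ritz values can lie in the disk $|z|\le a$?

The first answer yields a quantity that is controlled from each cycle to the next. The second tells us how many vectors to retain so that this quantity bounds the error. Both are expressed through the constants

$$\Gamma=\big(11\,\tau K\,\max\{1,4\nu a\}^m\big)^h,\qquad \Gamma_\zeta=\Gamma^{(a+|\zeta|)/(a-|\zeta|)}. \tag{3.1}$$

When $\nu=0$, the constant $\Gamma$ depends only on $\tau$ and $K$.

### 3.1. Bounds for a Single Cycle.

Fix a nonzero $v\in\mathcal K(A,b)$, let $\mathcal V=\mathcal K_\ell(A,v)$, and let $r=q(A)v\perp A\mathcal V$ be the GMRES residual. We first show that any polynomial that is small on $v$, relative to its geometric mean, forces $\mathcal V$ to contain good approximations. Define

$$C_0(\zeta)=\frac{M_\zeta(\alpha)}{|\alpha(\zeta)|},\qquad C_0=C_0(0)=\prod_{i=1}^m\frac a{|\lambda_i|}.$$

**Lemma 3.1.** *If $|\zeta|<a$ and $\zeta$ is not an eigenvalue, then for every nonzero $s\in\mathcal P_\ell$,*

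$$\operatorname{dist}(R(\zeta)v,\mathcal V)\le\frac{C_0(\zeta)}{\varepsilon}\,\frac{\|s(A)v\|}{M_\zeta(s)}.$$

*Proof.* If the distance is positive, it equals $|g(\zeta)|$, where $g(z)=e^*R(z)v$ for some unit vector $e\perp\mathcal V$. Lemma 2.1 and (2.4) give $|\alpha(\zeta)g(\zeta)|\le M_\zeta(\alpha)M_\zeta(g)$. Lemma 2.1 and (2.2) give $M_\zeta(s)M_\zeta(g)\le\|s(A)v\|/\varepsilon$. □

Next we construct a particular $g$ for which the product $qg$ cannot be small. The difficulty is that, on a plateau, $r$ may be nearly a null vector of $A$ and nearly in $\mathcal V$. Then $e^*R(z)r$ is tiny on $\mathcal A$ for every unit $e\perp\mathcal V$. The numerical range of $A^{-1}$ lets us identify the scale of this function, and shows that $\|Ar\|$ is no larger than a fixed multiple of that scale.

**Lemma 3.2.** *Suppose $r\ne0$. There is a rational function $g$, with $\alpha g$ analytic on $|z|\le\tau a$, such that*

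$$|qg|\le1\ \text{ on }\mathcal A,\qquad M_0(qg)\ge1/\Gamma, \tag{3.2}$$

*and, for every $s\in\mathcal P_\ell$,*

$$|sg|\le\frac{\|A\|\,\|s(A)v\|}{\|Ar\|}\quad\text{on }\mathcal A. \tag{3.3}$$

*Proof.* Let $\xi$ attain the minimum in (2.3), and put $z_0=\xi\min\{a,1/(2\nu)\}$, with $1/0=\infty$. Then

$$\operatorname{Re}(z_0\,w^*A^{-1}w)\le\tfrac12\|w\|^2\qquad\text{for all } w. \tag{3.4}$$

In particular, every eigenvalue $\lambda$ satisfies $\operatorname{Re}(z_0/\lambda)\le\frac12$, which is equivalent to

$$|z_0-\lambda|\ge|z_0|. \tag{3.5}$$

Hence $x=R(z_0)r$ is defined. Write $x=y+e$ with $y\in\mathcal V$ and $e\perp\mathcal V$. The vector $w=Ay$ is orthogonal to $r=(z_0I-A)x$, so

$$0=z_0\,w^*A^{-1}w-\|w\|^2+w^*(z_0I-A)e.$$

Take real parts, and use (3.4) and $|z_0|\le\|A\|$, to obtain $\|w\|\le4\|A\|\|e\|$. Consequently

$$\|Ax\|\le5\|A\|\|e\|,\qquad \|Ar\|=\|(z_0I-A)Ax\|\le10\|A\|^2\|e\|. \tag{3.6}$$

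Since $Ar\ne0$, we have $e\ne0$. Define

$$g(z)=\frac{e^*R(z)v}{11\tau K\|e\|^2}.$$

By Lemma 2.1, $\alpha g$ is analytic on $|z|\le\tau a$, and on $\mathcal A$

$$|sg|\le\frac{\|s(A)v\|}{11\tau\|A\|\|e\|}.$$

Together with (3.6), this proves (3.3).

Now consider $f=qg=e^*R(z)r/(11\tau K\|e\|^2)$. From $zR(z)=I+R(z)A$ we find

$$R(z)r=x+(z_0-z)R(z)x=\frac{z_0}{z}\,x+\Big(\frac{z_0}{z}-1\Big)R(z)Ax.$$

We have $e^*x=\|e\|^2$, and $|z_0/z|\le\tau$ on $\mathcal A$. Thus (3.6) gives

$$|e^*R(z)r|\le\big(\tau+5(\tau+1)K\big)\|e\|^2\le11\tau K\|e\|^2\qquad(z\in\mathcal A).$$

So $|f|\le1$ on $\mathcal A$, while $f(z_0)=1/(11\tau K)$.

If $2\nu a\le1$, the point $z_0$ lies on the circle $|z|=a$. Otherwise $|z_0|=1/(2\nu)$, and we apply the maximum principle to $\alpha f$. By (3.5), $|\alpha(z_0)|\ge(2\nu)^{-m}$, whereas $|\alpha|\le(2a)^m$ on the circle. In both cases

$$\max_{|z|=a}|f(z)|\ge\big(11\tau K\max\{1,4\nu a\}^m\big)^{-1}.$$

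Lemma 2.2 now yields $M_0(f)\ge1/\Gamma$. □

This one function answers both of our questions.

**Theorem 3.3.** *Assume (2.2) and $r\ne0$. For every $|\zeta|<a$ and every nonzero $s\in\mathcal P_\ell$,*

$$\frac{\|Aq(A)v\|}{M_\zeta(q)}\le\Gamma_\zeta\,\|A\|\,\frac{\|s(A)v\|}{M_\zeta(s)}. \tag{3.7}$$

*Moreover, $q$ has at most $m+\log\Gamma/\log\tau$ roots in $|z|\le a$, counted with multiplicity.*

*Proof.* Take $g$ from Lemma 3.2 and let $f=qg$. On the circle $\log|f|\le0$, and the Poisson kernel is at most $(a+|\zeta|)/(a-|\zeta|)$. Hence $M_\zeta(f)\ge1/\Gamma_\zeta$, and by (3.3)

$$\frac{M_\zeta(s)}{M_\zeta(q)}=\frac{M_\zeta(sg)}{M_\zeta(f)}\le\Gamma_\zeta\frac{\|A\|\|s(A)v\|}{\|Ar\|}.$$

This is (3.7).

Suppose $q$ has $N$ roots in $|z|\le a$. They are zeros of $\alpha f=q\cdot\alpha g$, which is analytic on $|z|\le\tau a$. Let $M'$ denote the Mahler measure on $|z|=\tau a$. Jensen's formula gives $M'(\alpha f)\ge\tau^NM_0(\alpha f)$. Since $M'(\alpha)=\tau^mM_0(\alpha)$ and $M'(f)\le1$, it follows that $\tau^{N-m}\le1/M_0(f)\le\Gamma$. □

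### 3.2. Bounds for the Restarted Iteration.

We now follow the quantity

$$D_j(\zeta)=\frac{\|Ar_j\|}{M_\zeta(Q_j)}$$

through the restarts. Let $\Pi$ be the orthogonal projection onto $\mathcal K(A,b)$, and define

$$E(\zeta)=\inf_{0\ne t\in\mathcal P_{p-1}}\frac{\|t(A)\Pi\|}{M_\zeta(t)},\qquad \gamma(\zeta)=\Gamma_\zeta\,\frac{\|A\|}{a}\,E(\zeta). \tag{3.8}$$

In cycle $j$, use the trial polynomial $s(z)=z\,t(z)\,\omega_{j-1}(z)\in\mathcal P_\ell$, with $0\ne t\in\mathcal P_{p-1}$. Then $s(A)v_j=t(A)Ar_{j-1}$ and $s\Phi_{j-1}=z\,t\,Q_{j-1}$. Because $M_\zeta$ is multiplicative and $M_\zeta(z)=a$,

$$\inf_{0\ne s\in\mathcal P_\ell}\frac{\|s(A)v_j\|}{M_\zeta(s)}\le M_\zeta(\Phi_{j-1})\,\frac{E(\zeta)}{a}\,D_{j-1}(\zeta). \tag{3.9}$$

Insert this in (3.7) and divide by $M_\zeta(\Phi_{j-1})$. The result is $D_j(\zeta)\le\gamma(\zeta)D_{j-1}(\zeta)$, which is trivially true if $r_j=0$. Hence

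$$D_j(\zeta)\le\gamma(\zeta)^j\|A\|\|b\|. \tag{3.10}$$

So far the value of $k$ has played no role. If $k$ is too small, roots of $\Phi_j$ may accumulate in the disk, and $D_j$ can decay merely because its denominator grows. We exclude this by requiring

$$k\ge m+\frac{\log\Gamma}{\log\tau}. \tag{3.11}$$

By Theorem 3.3, every harmonic Ritz value in $|z|\le a$ is then retained, in every cycle. So $\Phi_{j-1}$ has no zeros in that disk, and $M_\zeta(\Phi_{j-1})=|\Phi_{j-1}(\zeta)|$. Combine Lemma 3.1 with (3.9) and (3.10), and use $\varepsilon\Gamma_\zeta\ge\|A\|$. For every $|\zeta|<a$ that is not an eigenvalue, we obtain

$$\operatorname{dist}\Big(\frac{R(\zeta)v_j}{\Phi_{j-1}(\zeta)},\,\mathcal V_j\Big)\le C_0(\zeta)\,\gamma(\zeta)^j\,\frac{\|b\|}{\|A\|}. \tag{3.12}$$

Finally, $\Phi_{j-1}(0)=1$ and

$$\|r_j\|=\operatorname{dist}(v_j,A\mathcal V_j)\le\|A\|\operatorname{dist}(A^{-1}v_j,\mathcal V_j).$$

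Taking $\zeta=0$ in (3.12) therefore proves our main estimate.

**Theorem 3.4.** *Assume (2.2) and (3.11). In every cycle, the residual of GMRES-DR satisfies*

$$\frac{\|r_j\|}{\|b\|}\le\Big(\prod_{i=1}^m\frac a{|\lambda_i|}\Big)\left(\Gamma\,\frac{\|A\|}{a}\,\inf_{0\ne t\in\mathcal P_{p-1}}\frac{\|t(A)\Pi\|}{M_0(t)}\right)^{j}. \tag{3.13}$$

The polynomial $t$ may vanish at a good eigenvalue $\lambda$ without incurring the usual factor $1/|\lambda|$, since $M_0(z-\lambda)=a$. Those factors occur only in the constant in front.

The remaining values of $\zeta$ in (3.12) control the invariant subspace. If the iteration stops at cycle $j$, then $\mathcal V_j=\mathcal K(A,\Phi_{j-1}(A)b)$ contains $\mathcal U_g$, because $\Phi_{j-1}$ does not vanish at a good eigenvalue. Asymptotic statements below refer to iterations that do not stop, and statements about $\delta_j$ assume $m\ge1$.

**Theorem 3.5.** *Assume (2.2) and (3.11). Then*

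$$\limsup_{j\to\infty}\delta_j^{1/j}\le\max_{1\le i\le m}\gamma(\lambda_i).$$

*Proof.* Take $\gamma_1>\max_i\gamma(\lambda_i)$. The function $\gamma$ is an infimum of continuous functions, so it is upper semicontinuous. We can therefore enclose the distinct roots of $\alpha$ in disjoint small circles within $|\zeta|<a$ that avoid the spectrum and on which $\gamma\le\gamma_1$. Call their union $\Sigma$.

Each $u\in\mathcal U_g$ equals $\psi(A)P_gb$ for a unique $\psi\in\mathcal P_{m-1}$, and $\max_\Sigma|\psi|\le C\|u\|$ with $C$ independent of $u$. Since $v_j=\Phi_{j-1}(A)b$ and $1/\Phi_{j-1}$ is analytic on $|\zeta|\le a$,

$$u=\frac1{2\pi i}\int_\Sigma\psi(\zeta)\,\frac{R(\zeta)v_j}{\Phi_{j-1}(\zeta)}\,d\zeta.$$

Project onto $\mathcal V_j^\perp$ and apply (3.12). This gives $\delta_j\le C'\gamma_1^j$, with $C'$ independent of $j$. □

Theorem 3.5 supplies the hypothesis needed in arguments such as those of [18, 21]. As a result, the factor $\Gamma$ eventually disappears from the residual reduction.

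**Corollary 3.6.** *Assume (2.2), (3.11), and $\max_i\gamma(\lambda_i)<1$. Then*

$$\limsup_{j\to\infty}\frac{\|r_{j+1}\|}{\|r_j\|}\le\min_{t\in\mathcal P_p,\ t(0)=1}\|t(A)P_b\|.$$

*Proof.* Fix such a $t$. The vector $t(A)r_j$ lies in $v_{j+1}+A\mathcal V_{j+1}$. Let $u=A^{-1}P_gt(A)r_j\in\mathcal U_g$, and choose $y\in\mathcal V_{j+1}$ with $\|u-y\|\le\delta_{j+1}\|u\|$. Then

$$\|r_{j+1}\|\le\|t(A)r_j-Ay\|\le\Big(\|t(A)P_b\|+\delta_{j+1}\|A\|\,\|A^{-1}P_gt(A)\|\Big)\|r_j\|,$$

and $\delta_{j+1}\to0$ by Theorem 3.5. □

### 3.3. Storage Requirements and Convergence Rates.

How large must $p$ be to make $\gamma$ small? Let $\Omega_b$ be a compact set of positive capacity, with connected complement, that is disjoint from the disk $|z|\le\tau a$. It need not be convex or connected. Keeping $0<\varepsilon\le a\le\|A\|$, we strengthen (2.2) to

$$\|R(z)\|\le1/\varepsilon\qquad\text{whenever } |z|\ge a/\tau \text{ and } z\notin\Omega_b. \tag{3.14}$$

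We use one fact from approximation theory [19, sect. 5.5]. Let $\Omega$ be compact, with positive capacity and connected complement, and let $g_\Omega>0$ be the Green's function of that complement with pole at infinity. Then the Fekete polynomials $\chi_d$ of $\Omega$, of degree $d$, satisfy

$$\Big(\frac{|\chi_d(z)|}{\max_\Omega|\chi_d|}\Big)^{1/d}\longrightarrow e^{g_\Omega(z)} \tag{3.15}$$

uniformly on compact subsets of $\mathbb C\setminus\Omega$.

Put $\rho(\zeta)=\exp(-g_{\Omega_b}(\zeta))$. Then $\rho(0)$ is the rate predicted for full GMRES once the good eigenvalues are removed [6]. When $\Omega_b$ is a Jordan region, $\max_i\rho(\lambda_i)$ is the gap convergence rate of [2, Thm. 3.4 and Cor. 3.6].

**Theorem 3.7.** *Assume (3.14), and let*

$$L=\log\frac{2\|A\|}{\varepsilon}+m\log\max\{1,4\nu a\}.$$

(i) *There is a constant $c$, depending only on $a$, $\tau$, and $\Omega_b$, such that $k\ge m+cL$ and $p\ge cL$ imply*

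$$\|r_j\|\le C_0\,e^{-jp/c}\,\|b\|\ \text{ for all } j,\qquad \limsup_{j\to\infty}\delta_j^{1/(jp)}\le e^{-1/c}.$$

*The conclusion of Corollary 3.6 then holds as well.*

(ii) *For each $\eta>0$ there is a constant $c'$, depending only on $a$, $\tau$, $\Omega_b$, and $\eta$, such that $k\ge m+cL$ and $p\ge c'(m+L)$ imply*

$$\|r_j\|\le C_0\big(e^\eta\rho(0)\big)^{jp}\|b\|\ \text{ for all } j,\qquad \limsup_{j\to\infty}\delta_j^{1/(jp)}\le e^\eta\max_i\rho(\lambda_i).$$

*Proof.* Let $C$ denote constants with the stated dependence, and let $|\zeta|\le a/\tau$. This disk contains the origin and the good eigenvalues. Since $L\ge\log2$ and $\|A\|/a\le K$, we have

$$\log\Gamma\le CL,\qquad \gamma(\zeta)\le e^{CL}E(\zeta).$$

Thus $k\ge m+cL$ implies (3.11) for large $c$. By Theorems 3.4 and 3.5, it remains to bound $E(\zeta)$. We shall use $1/\varepsilon\le K/a$.

(i) The set $\Omega=\Omega_b\cup\{|z|\le a/\tau\}$ is a disjoint union of two compact sets with connected complements, so its complement is connected. By (3.15), there is a polynomial $\chi$, of some degree $d$, with $|\chi|<\frac12$ on $\Omega$ and $|\chi|\ge1$ on $|z|=a$. Fix a system of contours enclosing $\Omega$ on which $|\chi|\le\frac12$. Cauchy's formula and (3.14) give $\|\chi(A)^i\|\le CK2^{-i}$, while $M_\zeta(\chi^i)\ge1$. With $i=\lfloor(p-1)/d\rfloor$ we get

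$$\gamma(\zeta)\le e^{CL}2^{-p/d}.$$

For $c$ large and $p\ge cL$, this is at most $e^{-p/c}$.

(ii) Applying (3.15) to $\Omega_b$, choose $\chi$, of some degree $d$, with $|\chi|<1$ on $\Omega_b$ and

$$|\chi(\zeta)|\ge\big(e^{\eta/2}\rho(\zeta)\big)^{-d}\qquad(|\zeta|\le a/\tau).$$

For $p>m$, take $t=\alpha\chi^i$ with $i=\lfloor(p-1-m)/d\rfloor$. Since $\alpha(A)P_g\Pi=0$, we have $t(A)\Pi=t(A)P_b\Pi$. Integrate over a fixed system of contours that encloses $\Omega_b$, excludes the disk $|z|\le\tau a$, and on which $|\chi|\le1$. This gives $\|t(A)\Pi\|\le C^{m+1}K$. On the other hand, by (2.4),

$$M_\zeta(t)\ge(a-a/\tau)^m|\chi(\zeta)|^i.$$

Now $0\le p-id\le m+d$, and $\rho(\zeta)$ lies between positive constants on the disk. Therefore

$$\gamma(\zeta)\le e^{C(m+L)}\big(e^{\eta/2}\rho(\zeta)\big)^p.$$

For $c'$ large and $p\ge c'(m+L)$, this is at most $(e^\eta\rho(\zeta))^p$. □

Suppose (ii) applies with $e^\eta\rho(0)<1$. Then GMRES-DR reaches the relative residual $\mathrm{tol}<1$ within

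$$\ell+\frac{\sum_{i=1}^m\log(a/|\lambda_i|)+\log(1/\mathrm{tol})}{\log(1/\rho(0))-\eta}$$

matrix-vector products. The sum accounts for the plateau in the usual estimate for full GMRES. When $\nu=0$, this plateau may be arbitrarily longer than the restart length $\ell$.

### 3.4. Removing the Separation Hypothesis.

Condition (2.2) asks for a gap in the spectrum, and it involves the conditioning of the small eigenvalues. Both features can be removed at the price of more storage. The next result makes no assumption on the location, Jordan structure, or sensitivity of the deflated eigenvalues, beyond their effect on $\nu$.

**Corollary 3.8.** *There is an absolute constant $c$ with the following property. Let $A$ be nonsingular, and let $\mathcal X$ be any invariant subspace of codimension $\mu\ge1$. Let $B$ be the restriction of $A$ to $\mathcal X$, and let $\sigma_1,\dots,\sigma_\mu$ be the remaining eigenvalues of $A$. Put*

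$$L=\mu\Big(\mu+\log\big(\|A\|\,\|B^{-1}\|+\|A\|\,\nu\big)\Big).$$

*If $k\ge cL$ and $p>\mu$, then for every $b\ne0$ and every cycle $j$,*

$$\frac{\|r_j\|}{\|b\|}\le\Big(\prod_{i=1}^\mu\frac{\|A\|}{|\sigma_i|}\Big)\Big(e^{cL}\min_{t\in\mathcal P_{p-\mu-1},\ t(0)=1}\|t(B)\|\Big)^j.$$

*Proof.* Scale so that $\|A\|=1$, and put $d=1/\|B^{-1}\|\le1$. As $a$ runs through the $\mu+1$ values $16^{-i}d/4$, $0\le i\le\mu$, the annuli $a/4<|z|<4a$ are disjoint. Choose one that contains no $\sigma_i$, and take $\tau=2$. For $z\in\mathcal A$ we then have

$$|z-\sigma_i|\ge a/4,\qquad \|(zI-B)^{-1}\|\le2/d\le4/a.$$

Let $\beta(z)=\prod_i(z-\sigma_i)$. By the Cayley–Hamilton theorem on $\mathbb C^n/\mathcal X$, the range of $\beta(A)$ lies in $\mathcal X$. Apply the identity

$$R(z)=(z-\sigma)^{-1}\big(I+R(z)(A-\sigma I)\big)$$

successively with $\sigma=\sigma_1,\dots,\sigma_\mu$. The last term of the resulting expansion is $R(z)\beta(A)/\beta(z)$, and hence

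$$\|R(z)\|\le\frac4a\sum_{i=0}^{\mu}\Big(\frac8a\Big)^i\le\Big(\frac8a\Big)^{\mu+1}\qquad(z\in\mathcal A).$$

So (2.2) holds with $\varepsilon=(a/8)^{\mu+1}$.

The eigenvalues of $B$ have modulus at least $d>a$. Thus $\alpha$ divides $\beta$, which gives $m\le\mu$ and $C_0\le1/|\beta(0)|$. Since $1/a\le4\cdot16^\mu/d$, the numbers $\mu$, $\log\Gamma$, and $(\mu+1)\log(2/a)$ are each at most an absolute multiple of $L$. In particular, (3.11) holds for large $c$.

Finally, if $t(0)=1$, then $M_0(\beta t)\ge a^\mu$ and $\|t(A)\beta(A)\|\le2^\mu\|t(B)\|$. Use $\beta t$ as the trial polynomial in (3.13). □

## 4. Examples.

We first compare deflated restarting with ordinary restarting, and then examine the two terms of $L$ in Theorem 3.7. In all cases

$$a=1,\qquad\tau=2,\qquad\Omega_b=\{|z-4|\le3/2\},$$

so the constant $c$ in that theorem is fixed.

### 4.1. A Hermitian Example.

Let $A=\operatorname{diag}(d_0,\dots,d_\ell)$, where $d_0=\lambda\in(0,\frac14]$ and $d_1,\dots,d_\ell$ are fixed distinct points of $[3,5]$. Then (3.14) holds with $\varepsilon=\frac14$, and $\nu=0$. Fix $k$ and $p$ as in Theorem 3.7(i), independently of $\lambda$. For every $b$, GMRES-DR reaches a fixed tolerance in $O(\log(1/\lambda))$ cycles.

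Ordinary restarted GMRES with the same $\ell$ behaves very differently, as a known calculation shows (compare [24]). Let $l_i$ be the Lagrange polynomials for the nodes $d_i$, and take a real $b$ with $b_i^2=|l_i(0)|$. The vector $w$ with entries $w_i=l_i(0)/b_i=\pm b_i$ spans $(A\mathcal K_\ell(A,b))^\perp$, and $w^*b=1$. The residual after one cycle is therefore $w/\sum_i|l_i(0)|$.

Up to signs this is a multiple of $b$, so every cycle reduces the norm by the same factor, $1/\sum_i|l_i(0)|=1-O(\lambda)$. The number of cycles needed is at least of order $1/\lambda$.

### 4.2. Eigenvalues Surrounding the Origin.

Complete stagnation of GMRES is possible for any nonsingular spectrum [11]. To test Theorem 3.7 we need an instance in which $K$ stays bounded.

**Proposition 4.1.** *Let $m\ge1$, $0<\lambda\le\frac14$, and $\ell\ge2$ satisfy $5^{\ell+1}\le\lambda^{-m}$. There are a matrix $A$ and a unit vector $b$ such that (3.14) holds with $K\le720$, while $\dim\mathcal U_g=m$ and $\nu\le6/\lambda$, and such that $r_j=b$ for all $j$ whenever $k+p=\ell$.*

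*Proof.* For a polynomial $t$, let $\mathcal E(t)$ be its average over the roots of $z^m=\lambda^m$, minus $t(0)$. Only the coefficients of $z^m,z^{2m},\dots$ contribute, so Cauchy's estimates give

$$|\mathcal E(t)|\le2\lambda^m\max_{|z|=1}|t(z)|.$$

Let $z_0,\dots,z_\ell$ be the roots of $(z-4)^{\ell+1}=1$. Their Lagrange polynomials

$$l_i(z)=\frac1{\ell+1}\sum_{s=0}^{\ell}\Big(\frac{z-4}{z_i-4}\Big)^s$$

are bounded by $5^{\ell+1}/(4(\ell+1))$ on the unit circle. Hence $\sum_i|\mathcal E(l_i)|\le1$.

Give each root of $z^m=\lambda^m$ the weight $1/m$, and give $z_i$ the weight $-\mathcal E(l_i)$. Listing all these nodes as $d_i$, with weights $w_i$, we have

$$\sum_iw_i\,t(d_i)=t(0)\quad(t\in\mathcal P_\ell),\qquad\sum_i|w_i|\le2.$$

Choose $x,y$ with $\overline{y_i}x_i=w_i$ and $|x_i|=|y_i|$. Then $y^*x=1$ and $\|x\|^2=\|y\|^2\le2$. The Hermitian matrix

$$H=yy^*+I-xx^*/\|x\|^2$$

satisfies $Hx=y$ and $\|H\|\le3$. If $u=\xi x+u_\perp$ with $u_\perp\perp x$, then $u^*Hu=|y^*u|^2+\|u_\perp\|^2$ and $\xi=y^*u-y^*u_\perp$. Therefore

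$$\|u\|\le\sqrt2\,|y^*u|+3\|u_\perp\|\le(11\,u^*Hu)^{1/2}.$$

So $X=H^{1/2}$ has condition number at most $\sqrt{33}<6$.

Put $D=\operatorname{diag}(d_i)$, $A=XDX^{-1}$, and $b=Xx$. Then $\|A\|\le30$, condition (3.14) holds with $\varepsilon=1/24$, and $\nu\le\|A^{-1}\|\le6/\lambda$. The $m$ small eigenvalues are distinct and the corresponding $x_i$ are nonzero, so $\dim\mathcal U_g=m$. Finally,

$$b^*t(A)b=y^*t(D)x=t(0)\qquad(t\in\mathcal P_\ell).$$

Thus $\|b\|=1$ and $b\perp A\mathcal K_\ell(A,b)$. It follows that $q_1=1$ and $v_2=b$, and every later cycle is the same. □

Here $L\le\log1440+m\log(24/\lambda)$, and the iteration fails for all $\ell\ge2$ up to $m\log(1/\lambda)/\log5-1$. The total storage $k+p$ must therefore grow in proportion to the second term of $L$, even when the eigenvectors are well conditioned.

For this $b$ there are no finite harmonic Ritz values, but slow progress is not confined to that degenerate case. As the right-hand side tends to $b$, the polynomial $q_1$ tends to $1$, and hence so does $\phi_1$. By induction, for each $J$ there is an open set of right-hand sides whose residuals are not halved in $J$ cycles.

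### 4.3. A Defective Example.

Let $S$ be the lower shift matrix of order $\ell+1$, and take $A=4(I-S)$ and $b=e_1$. Here $m=0$, and $\nu=0$ because $A+A^*$ is positive definite. The Neumann series shows that (3.14) holds with $\log(2K)=O(\ell)$. The orthogonal complement of $A\mathcal K_\ell(A,b)$ is spanned by $(1,\dots,1)^T$, so $\|r_1\|=(\ell+1)^{-1/2}$.

With $k=p=\ell/2$, a bound of the form $\|r_1\|\le e^{-p/c}$ fails for large even $\ell$. Hence the first term of $L$ cannot be replaced, in both requirements of Theorem 3.7(i), by a quantity of smaller order.

## Conclusions.

When the resolvent is bounded on an annulus around the small eigenvalues and $k$ satisfies (3.11), our bound for GMRES-DR has three parts:

- a factor $\prod_i a/|\lambda_i|$ for the small eigenvalues, paid once, as in full GMRES;
- a loss at each restart, determined by the annulus, the norm of $A$, the resolvent bound, and $\max\{1,4\nu a\}^m$;
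- a polynomial approximation problem in which roots near the origin carry no extra penalty.

If the rest of the pseudospectrum does not surround the origin and $\nu=0$, fixed storage suffices for linear convergence of both the residual and the invariant subspace, however small the good eigenvalues are. If $\nu$ is large, storage of order $m\log(\nu a)$ can be necessary.

We have not optimized the constants. The bounds give convergence only when $p$ is large enough that one cycle on the deflated problem outweighs the restart loss. They do not describe shorter cycles, which often succeed in practice, or the effect of rounding errors.

## References

[1] C. Beattie, M. Embree, and J. Rossi, *Convergence of restarted Krylov subspaces to invariant subspaces*, SIAM J. Matrix Anal. Appl., 25 (2004), pp. 1074–1109.

[2] C. A. Beattie, M. Embree, and D. C. Sorensen, *Convergence of polynomial restart Krylov methods for eigenvalue computations*, SIAM Rev., 47 (2005), pp. 492–515.

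[3] B. Beckermann, *Complex Jacobi matrices*, J. Comput. Appl. Math., 127 (2001), pp. 17–65.

[4] S. L. Campbell, I. C. F. Ipsen, C. T. Kelley, and C. D. Meyer, *GMRES and the minimal polynomial*, BIT, 36 (1996), pp. 664–675.

[5] V. Dolean, P. Marchand, A. Modave, and T. Raynaud, *Convergence analysis of GMRES applied to Helmholtz problems near resonances*, arXiv:2505.16345, 2025.

[6] T. A. Driscoll, K.-C. Toh, and L. N. Trefethen, *From potential theory to matrix iterations in six steps*, SIAM Rev., 40 (1998), pp. 547–578.

[7] K. Du, J. Duintjer Tebbens, and G. Meurant, *Any admissible harmonic Ritz value set is possible for GMRES*, Electron. Trans. Numer. Anal., 47 (2017), pp. 37–56.

[8] M. Eiermann, O. G. Ernst, and O. Schneider, *Analysis of acceleration strategies for restarted minimal residual methods*, J. Comput. Appl. Math., 123 (2000), pp. 261–292.

[9] S. C. Eisenstat, H. C. Elman, and M. H. Schultz, *Variational iterative methods for nonsymmetric systems of linear equations*, SIAM J. Numer. Anal., 20 (1983), pp. 345–357.

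[10] M. Embree, *The Arnoldi eigenvalue iteration with exact shifts can fail*, SIAM J. Matrix Anal. Appl., 31 (2009), pp. 1–10.

[11] A. Greenbaum, V. Pták, and Z. Strakoš, *Any nonincreasing convergence curve is possible for GMRES*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 465–469.

[12] Z. Jia, *The convergence of harmonic Ritz values, harmonic Ritz vectors, and refined harmonic Ritz vectors*, Math. Comp., 74 (2005), pp. 1441–1456.

[13] R. B. Morgan, *A restarted GMRES method augmented with eigenvectors*, SIAM J. Matrix Anal. Appl., 16 (1995), pp. 1154–1171.

[14] R. B. Morgan, *Implicitly restarted GMRES and Arnoldi methods for nonsymmetric systems of equations*, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 1112–1135.

[15] R. B. Morgan, *GMRES with deflated restarting*, SIAM J. Sci. Comput., 24 (2002), pp. 20–37.

[16] R. B. Morgan and M. Zeng, *A harmonic restarted Arnoldi algorithm for calculating eigenvalues and determining multiplicity*, Linear Algebra Appl., 415 (2006), pp. 96–113.

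[17] O. Nevanlinna, *Meromorphic Functions and Linear Algebra*, AMS, Providence, RI, 2003.

[18] M. L. Parks, E. de Sturler, G. Mackey, D. D. Johnson, and S. Maiti, *Recycling Krylov subspaces for sequences of linear systems*, SIAM J. Sci. Comput., 28 (2006), pp. 1651–1674.

[19] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge, UK, 1995.

[20] Y. Saad, *Analysis of augmented Krylov subspace methods*, SIAM J. Matrix Anal. Appl., 18 (1997), pp. 435–449.

[21] V. Simoncini and D. B. Szyld, *On the occurrence of superlinear convergence of exact and inexact Krylov subspace methods*, SIAM Rev., 47 (2005), pp. 247–272.

[22] D. C. Sorensen, *Implicit application of polynomial filters in a k-step Arnoldi method*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 357–385.

[23] N. Spillane and D. B. Szyld, *New convergence analysis of GMRES with weighted norms, preconditioning and deflation, leading to a new deflation space*, arXiv:2312.13625, 2023.

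[24] E. Vecharynski and J. Langou, *The cycle-convergence of restarted GMRES for normal matrices is sublinear*, SIAM J. Sci. Comput., 32 (2010), pp. 186–196.

[25] H. Widom, *Polynomials associated with measures in the complex plane*, J. Math. Mech., 16 (1967), pp. 997–1013.
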